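# The Limits of CFOF: Distribution-Free Bounds on Outlier Scores and Antihubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiulli derived the distribution of the Concentration Free Outlier Factor (CFOF) for data with i.i.d. coordinates in unbounded dimensionality, and inferred that the score avoids the hubness problem. We determine how much of this holds for arbitrary data. First, for every value of the parameter $\varrho$, we characterize the limit distributions of the score. They are exactly those lying, in stochastic order, between the uniform laws on $[0,\varrho]$ and on $[\varrho,1]$. Second, we prove that in $\mathbb R^d$ at most a fraction $\tau_d\varrho/t$ of the points have score above $t$, where $\tau_d$ is the strict kissing number. The constant $\tau_d$ is optimal in every dimensionality, and the same inequality bounds the number of antihubs of a nearest neighbor graph. Third, as $\varrho\to0$, we show that some data in $\mathbb R^d$ can approach the uniform law, which Angiulli obtains at infinite kurtosis, if and only if $d/\log(1/\varrho)\to\infty$.

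**Keywords:** outlier detection, reverse nearest neighbors, hubness, kissing number, lower bounds

## 1 Introduction

Unsupervised outlier detection assigns a score to each object of a dataset and reports the objects with extreme scores. Many scores are built from nearest neighbors, and high dimensionality affects them in two ways [15]. Their values may concentrate, so that outliers and inliers become numerically similar. Moreover, a few *hubs* may occupy most neighbor lists, leaving many *antihubs* that occur in almost none [10, 11]. The second effect harms the methods that declare antihubs to be outliers, such as ODIN [6] and AntiHub [12].

Angiulli [3] introduced CFOF to address both effects. The score of a point is the least normalized neighborhood width at which a fraction $\varrho$ of the data accepts it as a neighbor. Building on [2], he showed that for i.i.d. coordinates of kurtosis $\kappa$ the $u$-quantile of the scores tends, as $d\to\infty$, to

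$$
\Phi\left(\frac{\sqrt{\kappa-1}\,\Phi^{-1}(u)+2\Phi^{-1}(\varrho)}{\sqrt{\kappa+3}}\right), \tag{1}
$$

where $\Phi$ is the standard normal cdf. This family runs from the constant $\varrho$, at $\kappa=1$, to the uniform law on $[0,1]$, at $\kappa=\infty$. From (1) he concluded that CFOF does not concentrate for $\kappa>1$, and that only a small fraction of the points carry the largest scores.

Much less is known without a data model. The classical result concerns hubs: a point of $\mathbb R^d$ occurs among the $h$ nearest neighbors of at most $\tau_dh$ points, where $\tau_d$ is a kissing number [9, 14]. Recent work still uses bounds of this form [5], or designs corrections for hubness [13]. The hub bound says little about outliers, since it allows a fraction $1-1/\tau_d$ of the points to be antihubs, however large $h$ is. We know of no earlier distribution-free analysis of CFOF.

We give such an analysis, with three contributions.

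First, we find all the limit distributions of the score (Theorem 3.1). A quantile function $Q$ occurs if and only if

$$
\varrho u\le Q(u)\le \varrho+(1-\varrho)u\qquad (0<u\le 1).
$$

In particular, nearly all the points can share the largest score while that score is far above $\varrho$. Immunity to hubness therefore does not extend to arbitrary data.

Second, we show that bounded dimensionality does limit the number of outliers. In $\mathbb R^d$, the fraction of points that occur in at most $j$ of the $h$-nearest neighbor lists is at most

$$
\frac{\tau_d\,j}{h+(\tau_d-1)j},
$$

and the fraction $\tau_dj/(h+\tau_dj)$ is attained (Theorems 4.1 and 4.2). This gives the tail bound $\tau_d\varrho/t$ for CFOF. A single dataset matches the tail bound at all scales up to an absolute constant, so the largest possible mean score has order $\tau_d\varrho\log(1+1/(\tau_d\varrho))$.

Third, we determine when the infinite-kurtosis end of (1) can be reached by any data at all. For small $\varrho$, approximating the uniform law within $\varepsilon$ requires dimensionality $\varepsilon^{-2/3+o(1)}\log(1/\varrho)$. Dimensionality $O(\varepsilon^{-1}\log(1/\varrho))$ suffices, for this law and for every law it dominates (Theorems 5.1 and 5.2). Hence $d/\log(1/\varrho)\to\infty$ is necessary and sufficient for convergence. The exponent of $\varepsilon$ remains open.

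Some of our tools are borrowed. Theorem 4.1 adapts the $60^\circ$ argument behind the hub bound [9, 14], and is analogous to Aldaz's identification of kissing numbers with the weak-type constants of maximal operators [1]. Realizing a prescribed order of distances by a perturbed simplex is standard [4]. Theorem 5.2 uses the Kabatiansky–Levenshtein bound [7] and Sudakov's inequality [8].

Section 2 recalls the score. Section 3 treats unrestricted dimensionality, Section 4 bounded dimensionality, and Section 5 the passage between them. Section 6 concludes.

## 2 The Concentration Free Outlier Factor

This section fixes notation and records the constraints that follow from counting alone.

### 2.1 Definition

A dataset $\mathbf{DS}$ is a set of $n$ points equipped with a distance, which in $\mathbb R^d$ is the Euclidean one. Each point $y$ lists the dataset by increasing distance, starting with itself. We assume that these lists have no ties. In our constructions, any ties are removed by a small perturbation that preserves all strict comparisons.

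Let $r_y(x)$ be the rank of $x$ in the list of $y$, and put

$$
\mathrm{NN}_h(y)=\{x:r_y(x)\le h\},\qquad \mathrm N_h(x)=|\{y:x\in \mathrm{NN}_h(y)\}|.
$$

**Definition 2.1 (CFOF score [3]).** For $\varrho\in(0,1)$,

$$
\mathrm{CFOF}(x)=\min\{h/n:\mathrm N_h(x)\ge\varrho n\}.
$$

Write $k=\lceil\varrho n\rceil$. The score is the $k$th smallest of the $n$ numbers $r_y(x)/n$, and

$$
\mathrm{CFOF}(x)>h/n\iff \mathrm N_h(x)\le k-1. \tag{2}
$$

We always assume $n>1/\varrho$, that is $k\ge2$, since otherwise every score is $1/n$.

Let $F(t)$ be the fraction of points with score at most $t$, and let $T(t)=1-F(t)$. For $u\in(0,1]$, let $Q_{\mathbf{DS}}(u)$ be the $\lceil un\rceil$th smallest score. We compare laws on $[0,1]$ by the $L^1$ distance between their left-continuous quantile functions. Convergence in this distance is convergence in distribution. Logarithms are natural.

### 2.2 Preliminaries

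**Lemma 2.2.** *For every dataset, every $u\in(0,1]$ and every $t\in[0,1]$,*

$$
\varrho u\le Q_{\mathbf{DS}}(u)\le\varrho+(1-\varrho)u+\frac1n
\qquad\text{and}\qquad F(t)\ge t-2\varrho .
$$

*Proof.* Let $t=h/n$. The average of $\mathrm N_h(x)/n$ over $x$ is $t$. The points counted by $F(t)$ contribute between $\varrho$ and $1$ each, and the others between $0$ and $\varrho$. Hence

$$
\varrho F(t)\le t\le\varrho+(1-\varrho)F(t).
$$

Apply the left inequality at $t=Q_{\mathbf{DS}}(u)$, where $F(t)\ge u$, and the right one at $t=Q_{\mathbf{DS}}(u)-1/n$, where $F(t)<u$. For the last claim, round $t$ down to a multiple of $1/n$ and use $1/n<\varrho$. ∎

Two constructions below consist of $L$ levels of equal size, where every point of level $l$ has score within $2/L$ of $Q(l/L)$. Since a quantile function $Q$ is monotone with values in $[0,1]$, this implies

$$
\|Q_{\mathbf{DS}}-Q\|_1\le 3/L. \tag{3}
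$$

Any example can be enlarged without changing $d$ or $\varrho$. Replace each point by $b$ very close copies. A rank $r$ becomes a rank in $((r-1)b,rb]$, so every score changes by less than $1/n$.

## 3 Distribution of the scores on arbitrary data

Neighbor lists cannot be chosen independently of each other, because one distance determines both $r_y(x)$ and $r_x(y)$. We show that, in spite of this, Lemma 2.2 is the only restriction on the limit distribution of the scores.

**Theorem 3.1.** *Fix $\varrho\in(0,1)$, and let $Q$ be the quantile function of a law on $[0,1]$. There are datasets with $n\to\infty$ and $\|Q_{\mathbf{DS}}-Q\|_1\to0$ if and only if*

$$
\varrho u\le Q(u)\le\varrho+(1-\varrho)u\qquad\text{for all }u\in(0,1]. \tag{4}
$$

*The condition is necessary for every distance, and the datasets can be taken Euclidean.*

*Proof.* Necessity follows from Lemma 2.2 and left-continuity.

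For sufficiency, we arrange that each point is ranked early by slightly fewer than $k$ points and late by nearly all the others. A few remaining points then decide its score.

*Construction.* Choose integers $L\ge2$ and $M\ge 2L/(\varrho(1-\varrho))$. Let $g=2p+1$ be the odd integer with $g<\varrho M\le g+2$. Then $g\ge1$ and $g+2L\le M$.

The points are the pairs $x=(i,l)\in\mathbb Z_M\times\{1,\dots,L\}$, and $l=l(x)$ is the level of $x$. Thus $n=ML\ge8L^2$, and

$$
gL<k\le gL+2L. \tag{5}
$$

Two points are *near* if their first coordinates have cyclic distance at most $p$. They are *partners* if they have the same level and that cyclic distance lies in $(p,p+L]$. Each point is near to $gL$ points, itself included, and has $2L$ partners.

Let $\psi:[-L,L]\to[0,1]$ interpolate linearly between $\psi(-L)=0$, $\psi(0)=\varrho$ and $\psi(L)=1$. It is increasing and $(1/L)$-Lipschitz. At $u=l/L$, condition (4) reads

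$$
\psi(l-L)\le Q(l/L)\le\psi(l).
$$

So there is $\delta_l\in[0,L]$ with $\psi(l-\delta_l)=Q(l/L)$. For $x\ne y$, let $\delta(x,y)$ be $L$ for near points, $\delta_l$ for partners of level $l$, and $0$ otherwise.

For large $\Gamma$, the symmetric matrix with diagonal entries $\Gamma+l(x)$ and off-diagonal entries $\delta(x,y)/2$ is positive definite. It is the Gram matrix of $n$ vectors with

$$
|x-y|^2=2\Gamma+l(x)+l(y)-\delta(x,y).
$$

Therefore $y$ sorts the other points by the *key* $l(x)-\delta(x,y)$.

*Ranks.* Fix $y$ and an integer $v\in[-L,L]$. Up to an error of $2L+1$, caused by $y$ and its partners, the number of points with key at most $v$ is

$$
g(v+L)\quad\text{if }v\le0,\qquad\qquad gL+(M-g)v\quad\text{if }v\ge0.
$$

Each expression is within $2L$ of $n\psi(v)$. Applying this to the two integers surrounding a real key $v$, a point with that key has normalized rank within $1/L+(4L+2)/n\le2/L$ of $\psi(v)$.

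*Scores.* Let $x$ have level $l$, and put $q=Q(l/L)$. The $gL+2L$ near points and partners give $x$ normalized rank at most $q+2/L$. All points except the $gL$ near ones give it normalized rank at least $q-2/L$. By (5), its score is within $2/L$ of $q$. Now use (3) and let $L\to\infty$. ∎

The theorem shows that $\varrho$ is the only value at which CFOF can concentrate. It also shows that the stochastically largest law is uniform on $[\varrho,1]$, so the infinite-kurtosis limit of (1) is within $\varrho$ of the extreme over all data.

As for hubness, take $Q(u)=\min\{u,\alpha\}$ with $\varrho\le\alpha<1$. In the resulting datasets a fraction $1-\alpha$ of the points have the largest score, up to any prescribed tolerance. For $\varrho=10^{-4}$ and $\alpha=10^{-2}$, these points are 99% of the data and their score is $100\varrho$.

## 4 The effect of bounded dimensionality

The examples of Section 3 use as many dimensions as points. Here we bound the tail of the scores in $\mathbb R^d$ (Section 4.1) and show that the bound is tight (Section 4.2).

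Let $\tau=\tau_d$ be the *strict kissing number*, the largest number of unit vectors of $\mathbb R^d$ with pairwise angles greater than $60^\circ$. One has $\tau_1=2$, $\tau_2=5$, $\tau_3=12$ and $\log\tau_d=\Theta(d)$.

### 4.1 A bound on the number of antihubs

**Theorem 4.1.** *Let $\mathbf{DS}\subset\mathbb R^d$ and $1\le j\le h\le n$. The fraction of points with $\mathrm N_h(x)\le j$ is at most*

$$
\frac{\tau j}{h+(\tau-1)j}.
$$

*Consequently, for every $t\in\{1/n,2/n,\dots,1\}$,*

$$
T(t)\le\frac{\tau\varrho}{t+(\tau-1)\varrho}\le\frac{\tau\varrho}{t}. \tag{6}
$$

*Proof.* Let $S=\{x:\mathrm N_h(x)\le j\}$. Fix $z\notin S$ and put $Y=\{y\in S:z\in\mathrm{NN}_h(y)\}$. We claim that $|Y|\le\tau j$.

Select the point $x\in Y$ nearest to $z$. Remove from $Y$ every $y$ for which the angle between $y-z$ and $x-z$ is at most $60^\circ$. Repeat until $Y$ is empty. The selected directions have pairwise angles greater than $60^\circ$, so there are at most $\tau$ rounds.

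Suppose $y$ is removed in the round of $x$. With $a=|y-z|\ge b=|x-z|$,

$$
|y-x|^2\le a^2+b^2-ab\le a^2.
$$

Since $z\in\mathrm{NN}_h(y)$, also $x\in\mathrm{NN}_h(y)$. The round therefore removes at most $\mathrm N_h(x)\le j$ points, which proves the claim.

The lists $\mathrm{NN}_h(y)$ with $y\in S$ have $h|S|$ entries in total. Each point of $S$ occupies at most $j$ of them, and each other point at most $\tau j$. Thus

$$
h|S|\le j|S|+\tau j\,(n-|S|),
$$

which rearranges to the first statement.

Inequality (6) is trivial for $t\le\varrho$. Otherwise use (2) with $h=tn$ and $j=k-1<\varrho n$, noting that the bound increases with $j$. ∎

Thus a CFOF threshold comes with a guarantee on the number of alarms. For instance, when $\varrho n$ is an integer, at most 5% of a planar dataset can have score above $96\varrho$. The first statement is the corresponding guarantee for ODIN.

### 4.2 Tightness of the bound

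**Theorem 4.2.** *The following hold for every $d\ge1$.*

*(a) If $1\le j\le h$ and $h+\tau j$ divides $n$, some dataset of $n$ points in $\mathbb R^d$ has $\mathrm N_h(x)\le j$ on a fraction at least $\tau j/(h+\tau j)$ of its points.*

*(b) If $\varrho\le1/4$ and $n>1/\varrho$, some dataset of $n$ points in $\mathbb R^d$ satisfies*

$$
T(t)\ge\frac1{270}\min\Big\{1,\frac{\tau\varrho}{t}\Big\}\qquad\text{for all }0<t\le\frac1{15}.
$$

*Proof.* Fix $\sigma\le\tau$ unit vectors $v_1,\dots,v_\sigma$ at pairwise distances greater than $1$. To *crown* a finite set $P$, add for each $a$ a group of $j$ points within distance $1$ of $\Lambda v_a$.

For large $\Lambda$, every point of $P$ lists all of $P$ first. Every added point lists its own group, then $P$, then the other groups. Hence an added point receives rank greater than $|P|$ from every point outside its group.

For (a), take $\sigma=\tau$ and $|P|=h$, and place $n/(h+\tau j)$ copies of the crowned set far apart. Every added point has $\mathrm N_h\le j$.

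For (b), take $j=k-1$, so that $\varrho n/2\le j<\varrho n$. Put $\sigma=\min\{\tau,\lfloor n/(4j)\rfloor\}\ge1$ and $w=\sigma j$. Then $4w\le n$, and either $w=\tau j$ or $w\ge n/8$. Choose a unit vector $e$ orthogonal to none of the $v_a$.

Let $P_0$ be any set of $w$ points. Recursively, let $S_i$ be $P_i$ together with its crown, and put

$$
P_{i+1}=(S_i-\lambda_ie)\cup S_i\cup(S_i+\lambda_ie).
$$

Call these three copies *siblings*. Take $\lambda_i$ so large that each point lists its own copy first, and that the three copies project into disjoint intervals along each $v_a$.

In each crown, take $\Lambda$ so large that a point of group $a$ lists $x\in P_i$ before $x'\in P_i$ whenever $\langle x,v_a\rangle>\langle x',v_a\rangle$. This is possible because the two squared distances differ by $-2\Lambda\langle x-x',v_a\rangle+O(1)$.

We have $|S_i|=(5\cdot3^i-1)w/2$ and $|P_i|\ge3^iw$. Let $I$ be the largest index with $2|S_I|\le n$, so that $n<15\cdot3^Iw$. The dataset consists of $S_I$ and a remote cluster of $n-|S_I|$ points.

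Let $S$ be either $S_I$, or a copy of some $S_i$ that is the middle one of its siblings. In the first case put $i=I$. Let $x$ belong to the crown of $S$. We claim that every $y$ outside the group of $x$ has $r_y(x)>|P_i|$.

This is clear if $y\in S$ or if $y$ is in the remote cluster. Otherwise consider the smallest copy containing both $x$ and $y$, a copy of some $S_{i'}$ with $i'>i$. If $y$ is in its crown, then $y$ lists an entire sibling of $S$ before $S$. If not, $y$ first lists its own copy of $S_{i'-1}$, which does not contain $x$. The claim follows in both cases.

By (2), each such $x$ has score greater than $3^iw/n$. For each $i\le I$ there are at least $3^{I-i-1}w\ge3^{-i}n/45$ such points.

Given $t\le1/15$, let $i\le I$ be the least index with $3^iw\ge tn$. Then $T(t)\ge3^{-i}/45$, which suffices if $i=0$. If $i>0$, then $w<n/15$, so $w=\tau j$ and

$$
3^{-i}>\frac{w}{3tn}\ge\frac{\tau\varrho}{6t}.\qquad∎
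$$

The bounds of Theorem 4.1 and Theorem 4.2(a) differ by a factor at most $1+\min\{1/\tau,\,j/h\}$. Letting $j\to\infty$ and $h/j\to\infty$, with $\varrho=(j+1)/n$, shows that the constant $\tau_d$ in $\tau_d\varrho/t$ cannot be lowered for any $d$.

**Corollary 4.3.** *For $\varrho\le1/4$ and $n>1/\varrho$, the largest mean score of $n$ points in $\mathbb R^d$ is, up to absolute constant factors,*

$$
\tau_d\varrho\,\log\Big(1+\frac1{\tau_d\varrho}\Big).
$$

*Proof.* The displayed quantity has the order of $J=\int_0^1\min\{1,\tau\varrho/t\}\,dt$. The mean score is $\int_0^1T(t)\,dt$. By (6) it is at most $1/n+J\le2J$. For the dataset of Theorem 4.2(b) it is at least $J/(15\cdot270)$. ∎

## 5 The dimensionality needed for the uniform law

We now let $\varrho\to0$, as happens when the neighborhood parameter $k$ is $o(n)$. Condition (4) then becomes $Q(u)\le u$. Corollary 4.3 shows that the mean score can stay bounded away from zero once $d$ is a large enough multiple of $\log(1/\varrho)$. We show that all the remaining laws appear as this multiple grows (Section 5.1), and that no fixed multiple is enough (Section 5.2).

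### 5.1 A sufficient dimensionality

**Theorem 5.1.** *Let $Q$ be a quantile function with $0\le Q(u)\le u$, let $L\ge2$ be an integer, and let $\varrho\le1/(2L)$. Some dataset of dimensionality at most $130L\log(1/\varrho)$ satisfies $\|Q_{\mathbf{DS}}-Q\|_1\le3/L$.*

*Proof.* Choose an integer $M$ with $1/\varrho<n=2LM\le2/\varrho$, so that $k=2$. Put $d_0=\lceil64\log(1/\varrho)\rceil$. There are unit vectors $v_1,\dots,v_M\in\mathbb R^{d_0}$ with pairwise inner products at most $1/4$. Indeed, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $e^{-d_0/32}\le\varrho^2$, and $M\le1/\varrho$.

For $1\le l\le L$, put

$$
a_l=\min\{l-1,\lfloor LQ(l/L)\rfloor\},\qquad b_l=\tfrac14\big(1+\tfrac32\,4^{a_l-l}\big)<\tfrac12 .
$$

Take $L$ mutually orthogonal copies of $\mathbb R^{2d_0}$. Level $l$ lies in the $l$th copy and consists of the $2M$ points

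$$
2^l\big(\sqrt{1-b_l}\,v_i,\ \pm\sqrt{b_l}\,v_i\big).
$$

The two points of a level with the same $i$ are *twins*. From a point of level $l$, the squared distance is:

- $4^l+4^{l'}$ to each point of a level $l'\ne l$;
- $4^l+\frac32 4^{a_l}$ to its twin;
- between $\frac32 4^l$ and $4^{l+1}$ to each other point of level $l$.

Let $x$ have level $l$. Its twin lists itself, then the levels $1,\dots,a_l$, and then $x$, which gets rank $2Ma_l+2$. Every point other than $x$ and its twin lists all the levels below $l$ before $x$, and so gives $x$ rank at least $2Ma_l+1$.

The score of $x$ is therefore within $2/n\le1/L$ of $a_l/L$, and hence within $2/L$ of $Q(l/L)$. Apply (3). ∎

### 5.2 A necessary dimensionality

We use two published inequalities. The letter $c$ denotes positive absolute constants, which may vary from line to line.

*Sudakov's inequality* [8, Theorem 3.18]. If a finite set $Z\subset\mathbb R^d$ has pairwise distances at least $1$ and $G$ is a standard Gaussian vector, then

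$$
\mathbf E\max_{z\in Z}\langle G,z\rangle\ge c\sqrt{\log|Z|}. \tag{7}
$$

*The Kabatiansky–Levenshtein bound* [7]. Fix $0<\varphi<\pi/2$ and put $b=(1-\sin\varphi)/(2\sin\varphi)$. Any $m$ unit vectors of $\mathbb R^d$ with pairwise angles at least $\varphi$ satisfy

$$
\log m\le\big((1+b)\log(1+b)-b\log b+o(1)\big)\,d\qquad(d\to\infty).
$$

If $\cos\varphi=\theta\le1/2$, then $b$ has order $\theta^2$. So for $m$ large in terms of $\theta$, the existence of $m$ unit vectors with pairwise inner products at most $\theta$ requires

$$
d\ge\frac{c\,\log m}{\theta^2\log(1/\theta)}. \tag{8}
$$

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For every $0<\varepsilon\le c$ and every $\varrho\le\varrho_0(\varepsilon)$, a dataset in $\mathbb R^d$ with mean score at least $\frac12-\varepsilon$ must have*

$$
d\ge\frac{c\,\log(1/\varrho)}{\varepsilon^{2/3}\log^{1/3}(1/\varepsilon)} .
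$$

*In particular, this holds if the scores are within $\varepsilon$ of the uniform law on $[0,1]$.*

The idea is that a mean close to $1/2$ forces almost all lists to agree. The data then splits into many layers, each with its own distance scale. If two consecutive scales are close, one layer contains many nearly orthogonal vectors. If all scales are well separated, different layers are nearly obtuse to each other. Either configuration needs many dimensions.

*Proof.* Fix $\varepsilon$. Throughout, $\varrho$ is small in terms of $\varepsilon$, and $o(1)$ refers to $\varrho\to0$, uniformly in the dataset. The *mass* $\mu(X)$ of a subset is $|X|/n$. Recall that $1/n<\varrho$.

**Step 1: layers.** We have $\int_0^1(F(t)-t)\,dt\le\varepsilon$. By Lemma 2.2, the function $F(t)-t+2\varrho$ is nonnegative, and its integral is at most $2\varepsilon$. So $F(t)\le t+8\varepsilon$ on a subset of $[1/4,1]$ of measure at least $1/2$.

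Choose a maximal $200\varepsilon$-separated sequence $t_0<\dots<t_L$ in this subset. Then $1/(800\varepsilon)\le L+1\le1/\varepsilon$. Define

$$
H_l=\{x:\mathrm{CFOF}(x)\le t_l\},\qquad B_l(y)=\mathrm{NN}_{\lfloor t_ln\rfloor}(y),
$$

and let $R_l(y)$ be the largest distance from $y$ to a point of $B_l(y)$. Then

$$
\mu(H_0)\ge1/5,\qquad \mu(H_l\setminus H_{l-1})\ge190\varepsilon .
$$

By (2), a point outside $H_l$ belongs to $B_l(y)$ for fewer than $\varrho n$ points $y$. Thus the average of $\mu(B_l(y)\setminus H_l)$ over $y$ is less than $\varrho$.

Call $y$ *regular* if $\mu(B_l(y)\setminus H_l)\le\varepsilon$ for all $l$. By Markov's inequality, the other points have mass at most $(L+1)\varrho/\varepsilon=o(1)$. For regular $y$,

$$
\mu(H_l\setminus B_l(y))=\mu(H_l)-\mu(B_l(y))+\mu(B_l(y)\setminus H_l)\le10\varepsilon. \tag{9}
$$

**Step 2: scales.** For $0\le l<L$, put

$$
s_l=\min\{R_l(z):z\text{ regular},\ z\notin H_l\}>0,
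$$

and let $z$ attain the minimum. By (9) and (2), all $y\in H_l$ outside a set of mass $10\varepsilon+\varrho$ satisfy both $y\in B_l(z)$ and $z\notin B_l(y)$. For these points,

$$
R_l(y)<|y-z|\le s_l .
$$

Averaging (9) with $l=0$, we find a point $x_0\in H_0$ such that the regular points $y$ with $x_0\notin B_0(y)$ have mass at most $50\varepsilon$. Translate $x_0$ to the origin.

For $1\le l<L$, let $U_l$ consist of the regular points $y\in H_l\setminus H_{l-1}$ with $R_l(y)<s_l$ and $x_0\in B_0(y)$. The preceding estimates give

$$
\mu(U_l)\ge100\varepsilon,\qquad\qquad |y|\le R_0(y)<s_l\quad(y\in U_l). \tag{10}
$$

**Step 3: compatible samples.** Call $x$ and $y$ *compatible* if $x\ne y$, $r_y(x)\ge n\,\mathrm{CFOF}(x)$ and $r_x(y)\ge n\,\mathrm{CFOF}(y)$. By the definition of the score, at most a fraction $2\varrho+1/n\le3\varrho$ of the ordered pairs are incompatible.

Let $x\in U_l$ and $y\in U_{l'}$ be compatible. Since $\mathrm{CFOF}(x)>t_{l-1}$, we have $|x-y|>R_{l-1}(y)\ge R_0(y)$. By (10), symmetry and the definition of $s_{l-1}$,

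$$
|x-y|>\max\{|x|,|y|\},\qquad\text{and}\qquad |x-y|>s_{l-1}\ \text{ if }l=l'. \tag{11}
$$

Put $m=\lfloor\varrho^{-1/3}\rfloor$. Suppose we are given at most $L$ sets whose masses are bounded below in terms of $\varepsilon$. Then we can choose $m$ points from each so that all the chosen points are pairwise compatible. Indeed, independent uniform choices produce $O_\varepsilon(m^2\varrho)=o(1)$ incompatible pairs in expectation.

Let $A=\lceil(\varepsilon^{-1}\log(1/\varepsilon))^{1/3}\rceil$, which we may assume is at least $6$. We distinguish two cases.

**Step 4: two close scales.** Suppose that $s_l^2\le(1+1/A)s_{l-1}^2$ for some $1\le l<L$. Rescale so that $s_{l-1}=1$. By (9) and (10), each $y\in U_l$ is within distance $s_l$ of at least nine tenths of $U_l$.

Draw $w_1,\dots,w_A$ independently from $U_l$, and let $W$ be the set of $y\in U_l$ within distance $s_l$ of all of them. The expected mass of $W$ is at least $100\varepsilon(9/10)^A$, and the $w_a$ are pairwise compatible with probability $1-o(1)$. So we can fix pairwise compatible $w_a$ with $\mu(W)\ge50\varepsilon(9/10)^A$.

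Let $\bar w$ be their centroid. For $y\in W$, by (11),

$$
|y-\bar w|^2=\frac1A\sum_a|y-w_a|^2-\frac1{2A^2}\sum_{a,b}|w_a-w_b|^2
\le1+\frac1A-\frac{A-1}{2A}=\frac{1+3/A}{2}.
$$

Choose $m$ pairwise compatible points of $W$. They lie in this ball around $\bar w$ and are more than $1$ apart. Lift them vertically to the upper hemisphere of the same center and radius in $\mathbb R^{d+1}$, which does not decrease distances. Seen from the center, their pairwise cosines are at most

$$
1-\frac1{1+3/A}\le\frac3A .
$$

By (8),

$$
d\ge c\,\frac{A^2}{\log A}\,\log m. \tag{12}
$$

**Step 5: separated scales.** Otherwise $s_l^2>(1+1/A)s_{l-1}^2$ for all $1\le l<L$. Since $(1+1/A)^A\ge2$, the scale grows by a factor of at least $4$ over any $4A$ consecutive steps.

Put $l_a=a(4A+1)$ for $1\le a\le K$, where

$$
K=\Big\lfloor\frac{L-1}{4A+1}\Big\rfloor\ge\frac{c}{A\varepsilon}.
$$

Then $s_{l_b-1}\ge4^{b-a}s_{l_a}$ for $a<b$.

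Choose $m$ points from each $U_{l_a}$, all pairwise compatible. By (11), at most one point of the $a$th sample has norm at most $s_{l_a-1}/2$. Delete it, normalize the remaining points to unit length, and call the resulting set $Z_a$.

For any two sampled points, (11) gives $\langle x,y\rangle<|x|^2/2$, that is,

$$
\frac{\langle x,y\rangle}{|x|\,|y|}<\frac{|x|}{2|y|}.
$$

Within one sample we may assume $|x|\le|y|$, and the cosine is below $1/2$. Hence $Z_a$ has at least $m-1$ points, more than $1$ apart.

For $x$ in sample $a$ and $y$ in sample $b>a$, we have $|x|<s_{l_a}$ and $|y|>s_{l_b-1}/2$, so the cosine is below $4^{-(b-a)}$. Consequently, for every choice of $z_a\in Z_a$,

$$
|z_1+\dots+z_K|^2\le K+2\sum_{a<b}4^{-(b-a)}\le2K.
$$

Let $G$ be a standard Gaussian vector, and let $z_a$ maximize $\langle G,\cdot\rangle$ on $Z_a$. By (7) and the Cauchy–Schwarz inequality,

$$
cK\sqrt{\log(m-1)}\le\mathbf E\Big\langle G,\sum_az_a\Big\rangle\le\sqrt{2K}\;\mathbf E|G|\le\sqrt{2Kd}.
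$$

Thus

$$
d\ge\frac{c\,\log m}{A\varepsilon}. \tag{13}
$$

Both $A^2/\log A$ and $1/(A\varepsilon)$ have order $\varepsilon^{-2/3}\log^{-1/3}(1/\varepsilon)$, and $\log m\ge\frac14\log(1/\varrho)$. Each of (12) and (13) therefore gives the theorem. ∎

### 5.3 The two thresholds

We can now state how the possible behavior of CFOF depends on the dimensionality.

**Corollary 5.3.** *Let $\varrho_i\to0$, and consider sequences of datasets $\mathbf{DS}_i\subset\mathbb R^{d_i}$ with more than $1/\varrho_i$ points, scored with parameter $\varrho_i$. Every limit distribution of the scores satisfies $Q(u)\le u$. Moreover:*

*(a) The scores tend to $0$ in distribution for every such sequence if and only if $\tau_{d_i}\varrho_i\to0$.*

*(b) Some such sequence has the uniform law on $[0,1]$ as its limit if and only if $d_i/\log(1/\varrho_i)\to\infty$. In that case every law with $0\le Q(u)\le u$ is a limit.*

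*Proof.* The first assertion follows from Lemma 2.2, and (a) from Corollary 4.3.

If $d_i/\log(1/\varrho_i)\to\infty$, apply Theorem 5.1 with $L\to\infty$ slowly enough. Conversely, convergence to the uniform law makes the mean score tend to $1/2$. Theorem 5.2 then gives

$$
\liminf_i\frac{d_i}{\log(1/\varrho_i)}\ge\frac{c}{\varepsilon^{2/3}\log^{1/3}(1/\varepsilon)}
$$

for every small $\varepsilon$. ∎

## 6 Conclusions

We studied which properties of CFOF hold without a data model. In unrestricted dimensionality, two counting inequalities are the only constraints on the limit distribution of the score, and the protection from hubness found for i.i.d. data can fail. In $\mathbb R^d$, the fraction of high scores, like the fraction of antihubs, obeys a bound whose optimal constant is the strict kissing number. For small $\varrho$, a constant fraction of the points can have scores of constant size exactly when $\tau_d\varrho$ is bounded away from zero. The uniform law can be reached exactly when $d/\log(1/\varrho)\to\infty$.

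Two questions remain. Theorems 5.1 and 5.2 leave the exponent of $1/\varepsilon$ between $2/3$ and $1$. Also, Theorem 3.1 concerns one value of $\varrho$ at a time, and does not describe the joint distributions that arise in the multi-resolution analysis of [3].
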